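# Tight Bounds on Precomputed Columns for Cost Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dantzig-Wolfe decomposition finds an optimal cost partition by mixing cost functions, which it obtains from one linear program (LP) per abstraction. Since tiny abstractions need very few such functions, it has been suggested to precompute them. We determine how many are needed in the worst case for a projection with $n$ states and at most $k$ variables, for fixed $k\ge2$, if the heuristic must stay within a constant factor $\rho\ge1$ of optimal cost partitioning. With non-negative costs and dead operators removed, the answer is $n^{(1/\rho+o(1))n}$. With general costs it is $n^{(1+o(1))n}$ for every $\rho$. Indeed, there are tasks where optimal cost partitioning over projections to at most two variables is perfect on that many states, while each cost function stored for one of the projections lifts the heuristic above 0 in at most one of them. We also show that the pricing problem of a two-variable projection is as hard as LP feasibility under linear-time reductions.

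## Introduction

Optimal classical planners rely on admissible heuristics, and many of the strongest ones add up abstraction heuristics with cost partitioning (Katz and Domshlak 2010). Allowing negative costs in the partition makes the sum stronger still (Pommerening et al. 2015). The best partition depends on the evaluated state, and solving an LP for it in every state is usually too slow. Planners therefore compute cost functions before the search and reuse them. They maximize over stored partitions (Karpas, Katz, and Markovitch 2011; Seipp, Keller, and Helmert 2020) or reweight stored cost functions in each state (Seipp, Keller, and Helmert 2021).

Pommerening et al. (2021) showed that such reuse can be lossless. In their Dantzig-Wolfe decomposition, each abstraction has a finite set of cost functions, its *skeleton*, from which a master problem can mix an optimal partition. They generate these functions on demand by solving a *pricing problem*, and they propose two ways to avoid the LP solver in this step. The first is to precompute the skeleton, which in their observations has at most two rays for projections with two states and five for three states. The second is to find a dedicated algorithm for the pricing problem.

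We show how far both proposals can go. For the first, counting the rays of the skeleton is not enough, because a much smaller set of cost functions might approximate it well. We therefore consider arbitrary *libraries* of cost functions, which may be tailored to the task, and ask how large a library must be to lose at most a factor $\rho$ in every state. For projections with $n$ states and at most $k$ variables, with $k\ge2$ and $\rho$ fixed and dead operators removed, the worst-case sizes are as follows.

| | exact ($\rho=1$) | approximate ($\rho>1$) |
|---|---|---|
| non-negative costs | $n^{(1+o(1))n}$ | $n^{(1/\rho+o(1))n}$ |
| general costs | $n^{(1+o(1))n}$ | $n^{(1+o(1))n}$ |

With non-negative costs, accuracy can be traded for space at a precise rate, and size $2^{O(n)}$ suffices exactly when $\rho=\Omega(\log n)$. With general costs, the exponent does not drop even if we only ask for a positive heuristic value. The lower bounds hold for tasks of polynomial size and the collection of all projections to at most two variables. Only one projection is restricted to a library, and the master problem is solved optimally in each state. We know of no earlier asymptotic bounds on skeletons or libraries.

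For the second proposal, we reduce LP feasibility in linear time to the pricing problem of a projection to two variables. Related universality results are known for two-commodity flow (Itai 1978; Ding, Kyng, and Zhang 2022), three-way transportation problems (De Loera and Onn 2006) and many LP relaxations (Průša and Werner 2019). This part adapts their encoding ideas to projections, and we regard the library bounds as the main contribution.

All our lower bounds concern the worst case and use a variable with a large domain. They do not argue against precomputation for abstractions with a handful of states.

We first introduce notation and define libraries. We then prove the upper bounds and the matching lower bounds. Finally, we extend the analysis to arbitrary transition systems and to the pricing problem.

## Background

We write $a^+=\max(a,0)$. Logarithms are binary.

### Planning

A *planning task* has finite-domain variables, an initial state, a goal, and operators with a precondition, an effect and a non-negative cost $\mathit{cost}(o)$. Goals, preconditions and effects are partial assignments. The cost of a cheapest plan from state $s$ is $h^*(s)$. We only evaluate states that have a plan.

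The *projection* to a set of variables (a *pattern*) is the abstraction that ignores all other variables. The collection of all projections to at most two variables is called SYS2.

When evaluating a state $s$, we view an abstraction $\alpha$ as a transition system labeled with operators, with initial state $I=\alpha(s)$. We keep only its *alive* part, consisting of the states and transitions on paths from $I$ to a goal state. For a real-valued cost function $c$, let $h^\alpha(c)$ be the cost of a cheapest such path, or $-\infty$ if there is a negative cycle.

Given a collection $A$ of abstractions, an operator is *dead* in $s$ if it labels no alive transition in some $\alpha\in A$. Operators that occur in a plan from $s$ are never dead.

### Dantzig-Wolfe Decomposition

A *column* of $\alpha$ is a pair $\langle c,h\rangle$ of a cost function and a real number $h\le h^\alpha(c)$. With *general costs* all columns are allowed, and with *non-negative costs* only those with $c\ge0$. The columns form a polyhedral cone. A *skeleton* is a smallest set of rays generating it.

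An *operator count* $y$ assigns a non-negative real number to each operator, and $c(y)=\sum_o c(o)y(o)$. A column *refutes* $y$ if $c(y)<h$. The *pricing problem* asks whether some column of $\alpha$ refutes a given count. The count of an abstract plan of $\alpha$ is never refuted by a column of $\alpha$.

We use two results of Pommerening et al. (2021). First, the value $h^{\mathrm{OCP}}(s)$ of an optimal cost partition over $A$ is the value of the dual master problem

$$
\begin{aligned}
&\text{Minimize } \mathit{cost}(y)\text{ subject to}\\
&c(y)\ge h &&\text{for all columns }\langle c,h\rangle\text{ of all }\alpha\in A\\
&y(o)=0 &&\text{for all dead operators } o\\
&y\ge0.
\end{aligned}\tag{1}
$$

Like them, we fix the counts of dead operators to 0, and we do so for both kinds of costs. Second, with general costs, no column of $\alpha$ refutes $y$ iff $\alpha$ has a *flow consistent with* $y$. This is a unit flow from $I$ to the goal states whose total on the transitions of each operator $o$ is $y(o)$.

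### Potentials

A *potential* $d$ assigns a real number to each alive state. It defines

$$
c^d(o)=\max_{s\xrightarrow{o}t}\big(d(t)-d(s)\big),\qquad
c^d_+(o)=c^d(o)^+,\qquad
h^d=\min_{g\text{ goal}}d(g)-d(I).
$$

Operators without alive transitions play no role in (1), and we ignore them when comparing cost functions. The following standard fact restates the subproblem constraints.

**Lemma 1.** *The pair $\langle c,h\rangle$ satisfies $h\le h^\alpha(c)$ iff $c\ge c^d$ and $h\le h^d$ for some potential $d$.*

*Proof.* If $d$ exists, the differences of $d$ telescope along every path to a goal, so the path costs at least $h^d$. Conversely, if $h\le h^\alpha(c)$, there is no negative cycle, and we let $d$ be the distance from $I$ under $c$. ∎

## Libraries of Columns

A *library* for $\alpha\in A$ is a finite set $C$ of cost functions, which must be non-negative in the non-negative setting. It is fixed before the search. In each state, it provides the columns $\langle c,h^\alpha(c)\rangle$ for all $c\in C$ with $h^\alpha(c)>-\infty$.

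We write $h^C(s)$ for the value of (1) when $\alpha$ contributes only these columns and the other abstractions contribute all their columns. This heuristic dominates the maximum over any set of stored cost partitions whose components for $\alpha$ lie in $C$.

**Definition 1.** *A library has* ratio $\rho$ *if $\rho\,h^C(s)\ge h^{\mathrm{OCP}}(s)$ for all reachable solvable states $s$. Let $\lambda_k(n,\rho)$ be the smallest number such that, for every task, every collection $A$, and every projection in $A$ with at most $k$ variables and $n$ states, some library of at most this size has ratio $\rho$ under general costs. Define $\lambda^+_k(n,\rho)$ in the same way for non-negative costs.*

**Theorem 1.** *For fixed $k\ge2$ and fixed $\rho\ge1$,*

$$
\lambda_k(n,\rho)=n^{(1+o(1))n}\qquad\text{and}\qquad\lambda_k^+(n,\rho)=n^{(1/\rho+o(1))n}.
$$

*If $\rho\ge 1$ depends on $n$, the first equation still holds, and $\lambda_k^+(n,\rho)=2^{O(n)}$ iff $\rho=\Omega(\log n)$.*

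The proof takes up the next two sections. For the upper bounds we use a condition that only involves one transition system. A library $\{c_1,c_2,\dots\}$ *$\rho$-covers* $\alpha$ if for every column $\langle c,h\rangle$ there are weights $\delta_j\ge0$ with

$$
\sum_j\delta_jc_j\le c\qquad\text{and}\qquad\rho\sum_j\delta_jh^\alpha(c_j)\ge h,
$$

where the sums range over the functions with finite $h^\alpha(c_j)$. With general costs we only use $\rho=1$.

If $y$ satisfies the constraints of a $\rho$-covering library, then $\rho y$ satisfies the constraints of all columns. Hence $h^{\mathrm{OCP}}(s)\le\rho\,h^C(s)$. The same bound holds when all abstractions use $\rho$-covering libraries at once. To serve all states, we take the union of one such library for each choice of $I$, which increases the size by a factor of at most $n$.

The cost functions of a skeleton form a 1-covering library. Conversely, the columns of a 1-covering library generate the cone once we add the trivial rays that raise a single cost or lower $h$. Up to these trivial rays, our bounds for $\rho=1$ are therefore also bounds on skeletons.

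## Upper Bounds

### Exact Libraries

The map from potentials to columns is piecewise linear. We obtain a library from the edges of its linear pieces.

**Theorem 2.** *With general or non-negative costs, every transition system with $n$ alive states is 1-covered by a library of size $n^{3n}2^{O(n)}$. For projections to at most $k$ variables, with $k$ fixed, size $n^n2^{O(n)}$ suffices.*

*Proof.* For $n=1$ the empty library works, so let $n\ge2$. We argue for $c^d$; the argument for $c^d_+$ is identical. Consider the $(n-1)$-dimensional space of potentials with $d(I)=0$, and an arrangement of at most $N$ linear hyperplanes that includes $d(s)=d(t)$ for all $s\ne t$. Its closed cells are pointed cones. Each extreme ray lies on a line cut out by $n-2$ of the hyperplanes, so there are at most $2N^{n-2}/(n-2)!$ extreme rays in total.

Suppose $d$ lies in a closed cell on which $d\mapsto\langle c^d,h^d\rangle$ is linear. Write $d=\sum_j\delta_jd_j$ with $\delta_j\ge0$ and extreme rays $d_j$ of the cell. Then

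$$
c^d=\sum_j\delta_jc^{d_j}\qquad\text{and}\qquad h^d=\sum_j\delta_jh^{d_j}\le\sum_j\delta_jh^\alpha(c^{d_j}).
$$

By Lemma 1, it suffices to find a few arrangements such that every potential lies in a cell of this kind.

For an arbitrary transition system, take all non-trivial equations $d(t)-d(s)=d(t')-d(s')$. On each cell, all maxima and minima in the definitions of $c^d$, $c^d_+$ and $h^d$ are attained by fixed terms. With $N=n^4$ we get the first bound.

Now consider a projection to a pattern $P$ and a total order $\prec$ of its alive states. For $Z\subseteq P$, let $M_Z$ be the set of states that are $\prec$-minimal among the alive states agreeing with them outside $Z$. As $\prec$ varies, the family $M=(M_Z)_Z$ takes at most $2^{2^kn}$ values.

For an operator $o$, let $Z$ be the set of variables in $P$ on which it has an effect but no precondition, and let $F$ be the set of those it does not mention. Call a transition $s\xrightarrow{o}t$ *principal* if $s\in M_Z$. Replacing $s$ by any alive state that agrees with it outside $Z$ gives another transition of $o$ to $t$. Thus, if $d$ is non-decreasing along $\prec$, the maximum defining $c^d(o)$ is attained by a principal transition.

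Two principal transitions $s\to t$ and $s'\to t'$ of one operator are determined by $M$, $Z$, $F$, $s$ and $t'$:

- The state $t$ agrees with $s$ on $F$ and with $t'$ elsewhere.
- The state $s'$ agrees with $t'$ on $F$, agrees with $s$ outside $F\cup Z$, and lies in $M_Z$.

For each $M$, such pairs therefore give at most $3^kn^2$ equations $d(t)-d(s)=d(t')-d(s')$. We form an arrangement from the non-trivial ones and the equations $d(s)=d(t)$. The potentials that are non-decreasing along $\prec$ form a union of closed cells of the arrangement for the corresponding $M$, and the map is linear on each of these cells. Every potential is non-decreasing along some order. With $N=(3^k+1)n^2$, the library has size at most $2^{2^kn}\cdot2N^{n-2}/(n-2)!=n^n2^{O(n)}$. ∎

### Approximate Libraries

With non-negative costs, we can discard parts of a potential without increasing any cost. The idea is to sort the states by potential and keep only a window of about $n/\rho$ of them. The library then has to anticipate only the order of the states inside the window. To make the numerical values cheap to describe, we first separate their scales with the shifting technique of Hochbaum and Maass (1985).

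**Theorem 3.** *Fix $\rho_0>1$ and let $\rho\ge\rho_0$, possibly depending on $n$. With non-negative costs, every transition system with at most $n$ alive states is $\rho$-covered by a library of size $2^{O(n)}n^{(1+o(1))n/\rho}$.*

*Proof.* Let

$$
B=\lceil\log n\rceil,\qquad\varepsilon=1/B,\qquad Q=nB,\qquad w=\left\lceil\frac{n-1}{\rho(1-3\varepsilon)}\right\rceil.
$$

We assume that $n$ is large enough for $\rho(1-3\varepsilon)\ge1$, so that $1\le w\le n-1$.

Columns with $h\le0$ are covered by zero weights. Consider a column $\langle c,h\rangle$ with $h>0$ and take $d$ from Lemma 1, so that $c\ge c_+^d$. Shift $d$ to get $d(I)=0$ and clamp its values to $[0,h]$. This does not increase $c^d_+$, and all goal states now have potential $h$. Add dummy states of potential 0 until there are exactly $n$ states. Sort the states as $s_1,\dots,s_n$ by potential, and define the *gaps* $g_i=d(s_{i+1})-d(s_i)$.

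For a vector $0\le\gamma\le g$, let $|\gamma|$ be the sum of its entries. Let $c[\gamma]=c_+^{d'}$, where $d'$ is the potential with gaps $\gamma$ along the same order. Thus $c[\gamma](o)$ is the largest sum $\gamma_a+\dots+\gamma_{b-1}$ over the transitions $s_a\xrightarrow{o}s_b$ with $a<b$, or 0 if there are none. In particular, $c[\gamma]$ is monotone in $\gamma$, and $c[g]\le c$. All positive gaps come after $I$ and before every goal state, so $h^\alpha(c[\gamma])\ge|\gamma|$.

We simplify $g$ in three steps.

1. *Round.* Round each positive gap down to an integer power of $1+\varepsilon$. The sum remains at least $h/(1+\varepsilon)$.

2. *Separate scales.* The *level* of a positive gap $a$ is $\lfloor\log_Qa\rfloor$. Some residue class of levels modulo $B$ carries at most an $\varepsilon$ fraction of the sum. Set its gaps to 0. The remaining gaps split into *bands* $\gamma^1,\gamma^2,\dots$, each a vector holding the gaps between two consecutive deleted levels. Gaps in one band differ by a factor less than $Q^B$. Gaps in different bands differ by a factor greater than $Q$.

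3. *Restrict to windows.* A *window* consists of $w$ cyclically consecutive indices in $\{1,\dots,n-1\}$. By averaging, each band $\gamma^\beta$ has a window that holds at least a fraction $w/(n-1)$ of its sum. Let $\bar\gamma^\beta$ be the restriction of $\gamma^\beta$ to this window.

We claim that $\sum_\beta c[\gamma^\beta]\le(1+\varepsilon)c$. Fix an operator $o$ for which the left side is positive. Among the bands with $c[\gamma^\beta](o)>0$, take the one with the largest gaps. Its contribution is at most $c(o)$ and at least some gap $a$ of that band. All bands with smaller gaps together contribute at most $na/Q=\varepsilon a\le\varepsilon c(o)$. This proves the claim.

The functions $c[\bar\gamma^\beta]$, each with weight $1/(1+\varepsilon)$, therefore sum to at most $c$. Their weighted heuristic values sum to at least

$$
\frac{1-\varepsilon}{(1+\varepsilon)^2}\cdot\frac{w}{n-1}\cdot h\ \ge\ (1-3\varepsilon)\frac{w}{n-1}\,h\ \ge\ \frac h\rho .
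$$

It remains to count the possible functions $c[\bar\gamma^\beta]$ up to scaling. There are fewer than $n$ windows. The gaps of a window cut the sorted states into $w+1$ blocks, all but at most two of which are singletons. There are at most $3^nw!$ ways to assign the states to these blocks. After scaling the smallest positive gap to 1, each gap in the window is 0 or a power of $1+\varepsilon$ in $[1,Q^B]$. This leaves $J=O(B^2\log Q)=O(\log^3n)$ choices per gap. These data determine the potential, so a library of size

$$
n\,3^n\,w!\,J^w\le2^{O(n)}n^{(1+o(1))n/\rho}
$$

contains a multiple of every function we need. ∎

## Lower Bounds

Both lower bounds use a pattern $P=\{x,z\}$ and many states that agree on $P$. The other variables make each state require different columns from $P$.

We say that a collection of projections *isolates* $P$ if it contains the projections to $P$ and to all single variables, but no projection to a proper superset of $P$. For example, SYS2 isolates $P$.

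### Non-negative Costs

**Theorem 4.** *For all $m\ge2$ and $R\ge1$, there is a task of size polynomial in $n=(R+2)m$ with a two-variable pattern $P$ of $n$ states and a set of $(m!)^R$ reachable states such that the following holds for non-negative costs and every collection isolating $P$.*

1. *In each of these states, $h^{\mathrm{OCP}}=h^*=m$.*
2. *For every library $C$ for $P$ and every integer $1\le\mu<m$, we have $h^C>\mu$ in at most a fraction $|C|/(\mu!)^R$ of them.*

*Proof.* Let $x\in\{0,\dots,R+1\}$ and $z\in\{1,\dots,m\}$. We call their assignments *positions*. The initial position is $(0,1)$ and the goal is $(1,m)$.

The operator *step* costs 1, changes $x$ from 0 to 1, and does not mention $z$. For any two distinct positions $s,t$, there is a *jump* of cost 0 from $s$ to $t$. Each jump requires its own binary flag to be on. All flags are initially on, and each can be switched off at cost 0 but never switched on.

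For a tuple $\varphi=(\varphi_1,\dots,\varphi_R)$ of permutations of $\{1,\dots,m\}$, define

$$
\mathit{height}(0,j)=j-1,\qquad\mathit{height}(1,j)=j,\qquad\mathit{height}(r+1,j)=\varphi_r(j).
$$

The reachable state $s_\varphi$ has the initial position and enables exactly the jumps that do not increase the height.

Only *step* increases the height, and it does so by 1. Alternating it with the jumps from $(1,j)$ to $(0,j+1)$ gives a plan, so $h^*(s_\varphi)=m$. From the goal we can jump to any position, and from any position back to the initial one. Hence *step* and all enabled jumps occur in plans and are not dead. Disabled jumps are dead because of the projections to their flags.

Assign cost 1 to *step*, cost $m$ to disabled jumps and cost 0 to everything else. With $h=m$ this is a column of $P$, and it forces $y(\mathit{step})\ge m$ in (1). This proves the first statement.

Let $\alpha$ be the projection to $P$. Say that $c\ge0$ *serves* $\varphi$ if $c$ is 0 on all jumps enabled in $s_\varphi$ and $h^\alpha(c)>\mu\,c(\mathit{step})$.

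Suppose no function in $C$ serves $\varphi$. Let $y$ be $\mu$ on *step*, a large number on all enabled jumps, and 0 elsewhere. As $C$ is finite, we can choose the number so that no column from $C$ refutes $y$. Every other pattern omits $z$ or $x$. If it omits $z$, a single *step* is an abstract plan. If it omits $x$, the jumps from $(1,j)$ to $(0,j+1)$ form one. In both cases $y$ dominates the count of an abstract plan, so no non-negative column refutes it. Thus $h^C(s_\varphi)\le\mu$.

It remains to show that a function $c$ serves at most a fraction $(\mu!)^{-R}$ of the tuples. Let $d$ be the distance from the initial position under $c$. Put $d_0=0$ and $d_j=d(1,j)$. These numbers depend only on $c$. If $c$ serves $\varphi$, then every position of height $j$ has distance $d_j$, and

$$
0\le d_j-d_{j-1}\le c(\mathit{step}),\qquad d_m>\mu\,c(\mathit{step}).
$$

More than $\mu$ of the differences are therefore positive, so $d_1,\dots,d_m$ take $\nu\ge\mu$ distinct values. Let $b_1,\dots,b_\nu$ be their multiplicities. Each $\varphi_r$ satisfies $d_{\varphi_r(j)}=d(r+1,j)$ for all $j$, which leaves at most $\prod_ib_i!$ of the $m!$ permutations. The multinomial coefficient $m!/\prod_ib_i!$ is at least $\nu!\ge\mu!$, and the second statement follows. ∎

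Dead operators are needed here only to fit all cases into one task. For libraries that do not depend on the task's cost function, we can drop the flags and give disabled jumps cost $m$.

### Points and Planes

For general costs, we use a projection whose potentials describe geometric configurations. The variable $z$ ranges over *colors* $0,\dots,q$. The values of $x$ are *start*, *end*, a set of *planes* and a set of *points*. We allow $\mathit{start}=\mathit{end}$. The initial state is $I=(\mathit{start},0)$ and the goal is $(\mathit{end},0)$.

Each plane $H$ has an ordered pair of distinct colors $(i_H,j_H)$. Given a set $E$ of plane-point pairs, the operators are:

- $\mathit{enter}(H,i)$ for $i\in\{i_H,j_H\}$, leading from $I$ to $(H,i)$;
- $\mathit{move}(H,p)$ for $(H,p)\in E$, which changes $x$ from $H$ to $p$ and does not mention $z$;
- $\mathit{leave}(p,i)$, leading from $(p,i)$ to the goal.

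A plane is reachable only in its two colors, so each move labels two alive transitions. The *trip* $(H,p,i)$ is the sequence $\mathit{enter}(H,i),\mathit{move}(H,p),\mathit{leave}(p,i)$.

For a potential $d$, define the *offset* of a plane and the *error* of a pair as

$$
\omega(H)=d(H,j_H)-d(H,i_H),\qquad e(H,p)=d(p,j_H)-d(p,i_H)-\omega(H).
$$

We can think of $p$ as the point with coordinates $d(p,0),\dots,d(p,q)$, and of $H$ as the hyperplane on which coordinate $j_H$ exceeds coordinate $i_H$ by $\omega(H)$. The error is 0 iff $p$ lies on $H$.

**Lemma 2.** *Under $c^d$, the trip $(H,p,i_H)$ costs $h^d+e(H,p)^+$ and the trip $(H,p,j_H)$ costs $h^d+(-e(H,p))^+$.*

*Proof.* Let $\Delta_i=d(p,i)-d(H,i)$. The move costs $\max(\Delta_{i_H},\Delta_{j_H})$. Entering and leaving in color $i$ together cost $h^d-\Delta_i$. Finally, $\Delta_{j_H}-\Delta_{i_H}=e(H,p)$. ∎

### General Costs

We now construct many operator counts, each of which is refuted by some column, such that no column refutes two of them. This is the role that hiding sets play for Kaibel and Weltge (2015). A refuting potential will have to draw a grid and place given points on it so accurately that we can read off their positions.

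**Theorem 5.** *Let $q\ge2$ and $m,R\ge1$, and put $n=(q+1)\big((q+2)(m+1)+q+R\big)$. There is a task of size polynomial in $n$ with a two-variable pattern $P$ of $n$ states and a set of $(m+1)^{qR}$ reachable states such that the following holds for general costs and every collection isolating $P$.*

1. *In each of these states, $h^{\mathrm{OCP}}=h^*=1$.*
2. *For every library $C$ for $P$, we have $h^C=0$ in all but at most $|C|$ of them.*

*Proof.* **The configuration.** We use the projection above with $\mathit{start}=\mathit{end}$, so that $h^d=0$, and with all pairs in $E$. For each function $\varphi:\{1,\dots,R\}\times\{1,\dots,q\}\to\{0,\dots,m\}$, the following tables define an *intended potential* and a set $E_\varphi$ of incidences. The planes and points themselves do not depend on $\varphi$.

| plane | colors | intended offset |
|---|---|---|
| $H_{j,v}$ for $1\le j\le q$, $0\le v\le m$ | $(0,j)$ | $v$ |
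| $D_j$ for $2\le j\le q$ | $(1,j)$ | $0$ |
| $U$ | $(1,2)$ | $1$ |

| point | intended coordinates | paired in $E_\varphi$ with |
|---|---|---|
| $a_v$ for $0\le v\le m$ | $(0,v,\dots,v)$ | $H_{1,v},\dots,H_{q,v}$ and $D_2,\dots,D_q$ |
| $b_v$ for $0\le v<m$ | $(0,v,v+1,0,\dots,0)$ | $H_{1,v}$, $H_{2,v+1}$ and $U$ |
| $p_r$ for $1\le r\le R$ | $(0,\varphi(r,1),\dots,\varphi(r,q))$ | $H_{j,\varphi(r,j)}$ for $1\le j\le q$ |

The projection has $n$ states. Under the intended potential, all pairs in $E_\varphi$ have error 0. Let $\pi_\varphi$ be a sequence of trips that contains, for each pair in $E_\varphi$, 14 trips in each of its two colors. The number of trips $K=28|E_\varphi|=O(n)$ does not depend on $\varphi$.

**The task.** For each enter, move and leave operator $o$, we add a *counter* with domain $\{0,\dots,K\}$ and with initial and goal value 0. We replace $o$ by $K$ copies, where copy $\kappa$ also changes the counter from $\kappa$ to $\kappa-1$. We further add a variable $\mathit{phase}\in\{0,1,2,3\}$ with initial value 3 and goal value 0, and the following operators.

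- *Setup* operators require phase 3. They set one counter to any value or change the phase to 2.
- $\mathit{swap}_1$ requires $x=U$, changes $z$ from 2 to 1, and changes the phase from 2 to 1.
- $\mathit{swap}_2$ requires $x=D_2$, changes $z$ from 1 to 2, and changes the phase from 1 to 0.
- *pay* changes the phase from 2 to 0.

The operator *pay* costs 1 and all others cost 0. The swaps do not change which states of the projection to $P$ are alive. In the reachable state $s_\varphi$, the variables $x$ and $z$ have their initial values, the phase is 2, and each counter holds the number of occurrences of its operator in $\pi_\varphi$.

For $\theta\in[0,1]$, let $y_\varphi^\theta$ be the count of $\pi_\varphi$, using the copies dictated by the counters, together with $\theta$ uses of each swap and $1-\theta$ uses of *pay*. For a potential $d$ on the projection to $P$, write $\tau=\omega(U)-\omega(D_2)$. Under $c^d$, the two swaps together cost $-\tau$ and *pay* costs 0. Lemma 2 gives

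$$
c^d(y_\varphi^\theta)=14\sum_{(H,p)\in E_\varphi}|e(H,p)|-\theta\tau.\tag{2}
$$

**The optimal value is 1.** The sequence $\pi_\varphi$ followed by *pay* is a plan of cost 1. Now let $y$ be feasible in (1). The setup operators are dead because of the projection to *phase*. Consistent flows in the projections to *phase* and to the counters then force $y=y_\varphi^\theta$ for some $\theta$. The intended potential has $\tau=1$, so by (2) its column $\langle c^d,0\rangle$ refutes $y$ unless $\theta=0$. Hence $\mathit{cost}(y)=1$.

**No other pattern refutes $y_\varphi^1$.** Suppose a pattern omits $z$. Order the trips so that one through $U$ precedes one through $D_2$, and insert the respective swap after each of these two enter operators. The result is an abstract plan with count $y_\varphi^1$. If a pattern omits $x$, we get such a plan by inserting $\mathit{swap}_1,\mathit{swap}_2$ directly after one occurrence of $\mathit{enter}(U,2)$.

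All operators used by $y^1_\varphi$ occur in these abstract plans and have alive transitions in the projection to $P$, so none is dead. Since $\mathit{cost}(y^1_\varphi)=0$, we have $h^C(s_\varphi)=0$ unless a column from $C$ refutes $y^1_\varphi$. All $s_\varphi$ agree on $P$, so $C$ provides the same columns in all of them.

**No column refutes two of the counts.** Fix a column $\langle c,h\rangle$ of $P$ and a potential $d$ for it from Lemma 1. Put $\eta=\tau/14$. If the column refutes $y_\varphi^1$, then $c^d(y_\varphi^1)\le c(y_\varphi^1)<h\le0$. By (2), we have $\eta>0$, and every pair in $E_\varphi$ has absolute error less than $\eta$.

Combining three errors at $a_v$ so that the coordinates of the point cancel gives

$$
|\omega(H_{j,v})-\omega(H_{1,v})-\omega(D_j)|<3\eta\qquad(2\le j\le q,\ 0\le v\le m).\tag{3}
$$

In the same way, the errors at $b_v$ give

$$
|\omega(H_{2,v+1})-\omega(H_{1,v})-\omega(U)|<3\eta\qquad(0\le v<m).\tag{4}
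$$

From (4) and from (3) for $H_{2,v+1}$, we get $\omega(H_{1,v+1})-\omega(H_{1,v})>\tau-6\eta$. Applying (3) twice more, we get for all $1\le j\le q$ and $v<m$

$$
\omega(H_{j,v+1})-\omega(H_{j,v})>\tau-12\eta=2\eta.
$$

So for each $r$ and $j$, at most one $v$ satisfies $|d(p_r,j)-d(p_r,0)-\omega(H_{j,v})|<\eta$. The errors at $p_r$ show that $v=\varphi(r,j)$ does. Hence $d$ determines $\varphi$. ∎

The theorem also applies to columns generated during the search. The KEEPALL strategy of Pommerening et al. (2021) retains all columns so that later states can reuse them. Here it must generate a new column for every state $s_\varphi$ that it evaluates, no matter how the pricing problem chooses among refuting columns.

Operators of cost 0 are not essential. If they cost 1 and *pay* costs $W$, then $h^{\mathrm{OCP}}(s_\varphi)\ge W$, while $h^C(s_\varphi)\le3K+2$ in all but $|C|$ of the states.

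### Proof of Theorem 1

The upper bounds follow from Theorems 2 and 3, after taking the union over all choices of $I$.

For general costs, use Theorem 5 with $q=\lceil\log n\rceil$, $m=\lfloor n/\log^3n\rfloor$, and the largest $R$ that gives at most $n$ states. Then $qR=(1-o(1))n$ and $\log(m+1)=(1-o(1))\log n$. A library with any finite ratio thus needs at least $(m+1)^{qR}=n^{(1-o(1))n}$ functions.

For non-negative costs, use Theorem 4 with $m=\lfloor n/(R+2)\rfloor$ and $\mu=\lceil m/\rho\rceil-1$. Since $\mu<m/\rho$, a library with ratio $\rho$ needs at least $(\mu!)^R$ functions whenever $\mu\ge1$. For fixed $\rho$ and $R=\lceil\log n\rceil$, this is $n^{(1/\rho-o(1))n}$. For $R=1$, a library of size $2^{O(n)}$ requires $\mu=O(n/\log n)$ and hence $\rho=\Omega(\log n)$. ∎

## Extensions

### Arbitrary Transition Systems

The exponent 3 in Theorem 2 is also tight. The construction counts potentials that are determined up to scaling by their equal differences. Konyagin and Lev (2000) carried out such a count for sets of integers under Freiman isomorphism. We give a short direct argument for our setting.

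**Theorem 6.** *With general or non-negative costs, there are transition systems with $n$ states for which every 1-covering library has size at least $n^{(3-o(1))n}$.*

*Proof.* Introduce a label for every set of one or two transitions between distinct states. Let $m=\lfloor n/\log n\rfloor$. Choose $3m-1$ *ruler* states and name them by the numbers $v$, $vm$ and $vm^2$ for $0\le v\le m$. The initial state is 0 and the goal is $m^3$.

Consider the potentials $d$ that map each ruler state to its name and all other states into $\{1,\dots,m^3\}$. There are $m^{3(n-3m+1)}=n^{(3-o(1))n}$ of them, and no two are proportional.

A *tie* of $d$ is a pair of transitions along which $d$ increases by the same non-negative amount. A potential that vanishes at the initial state and has equal differences along every tie of $d$ is a multiple of $d$. On the ruler, this follows from the ties between $0\to u$ and $vu\to(v+1)u$ for $u=1,m,m^2$. Every other state $t$ has $d(t)=v_2m^2+v_1m-v_0$ with $0\le v_0,v_2<m$ and $1\le v_1\le m$. Its value is fixed by the tie between $v_2m^2\to t$ and $v_0\to v_1m$.

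Suppose the column $\langle c^d,m^3\rangle$, or $\langle c^d_+,m^3\rangle$, is 1-covered by functions $c_j$ with weights $\delta_j>0$. Let $d_j$ be the distance from the initial state under $c_j$, and put $d'=\sum_j\delta_jd_j$. The labels with one transition give $d'(t)-d'(s)\le d(t)-d(s)$ whenever $d(t)\ge d(s)$. Apply this to $0\to s$ and to $s\to m^3$. Together with $d'(0)=0$ and $d'(m^3)\ge m^3$, it yields $d'=d$.

Now consider a tie with increase $\Delta$, and let $\Delta_j$ and $\Delta'_j$ be the differences of $d_j$ along its two transitions. The label of the tie gives

$$
\sum_j\delta_j\max(\Delta_j,\Delta'_j)\le\Delta=\sum_j\delta_j\Delta_j=\sum_j\delta_j\Delta_j'.
$$

So $\Delta_j=\Delta_j'$ for all $j$. Each $d_j$ is thus a multiple of $d$, and at least one is non-zero. Different potentials $d$ therefore need different library functions. ∎

For arbitrary transition systems with non-negative costs, the worst-case size of a covering library thus drops from $n^{(3+o(1))n}$ to below $n^n$ as soon as any fixed relative error is allowed.

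### The Pricing Problem

If columns cannot be stored, they have to be generated. Pommerening et al. (2021) ask whether this is possible without an LP solver, as it is for the shortest path subproblems of Lagrangian decomposition (Pommerening et al. 2019). They suggest fixing $h\in\{-1,0,1\}$ as a first step. We show that any exact algorithm, with or without this restriction, decides arbitrary linear programs.

The use of doubling and halving chains to remove large numbers follows earlier reductions (Itai 1978; Průša and Werner 2019). We assume sparse input without zero rows or columns, and a random-access machine with words of logarithmic length.

**Theorem 7.** *Given a system of linear inequalities whose non-zero integer coefficients have $N$ bits in total, we can construct in time $O(N)$ a projection to two variables and an operator count $y$ with the following properties.*

1. *The projection has $O(N)$ states and operators, and one variable is ternary. Each operator labels at most two alive transitions, and all abstract plans have length 3.*
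2. *The entries of $y$ lie in $[0,1]$ and have a common denominator $O(N)$.*
3. *Some column refutes $y$ iff the system is feasible.*

*Property 3 holds for general and for non-negative costs. It still holds if $h$ is fixed to any value in $\{-1,0,1\}$ for general costs, or to 1 for non-negative costs.*

*Proof.* **Reduction to additions.** Multiply the right-hand sides by a new variable $t$. The input is feasible iff the resulting homogeneous system has a solution with $t>0$.

We rewrite this system using only inequalities $\pm(u+v-w)\le0$, where the variables need not be distinct. Two of them express an equation, and $u+u=u$ defines a zero. For each variable, create its multiples by powers of two through repeated doubling, as far as its longest coefficient requires. Move negative terms to the other side of each inequality. Each side is then a sum with one term per 1-bit, which we accumulate one addition at a time. This gives $K=O(N)$ inequalities $f_i\le0$.

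Suppose the input is infeasible. By Farkas' lemma, $t=\sum_i\beta_if_i$ as linear forms, with $\beta_i\ge0$. We may assume that the $f_i$ with $\beta_i>0$ are linearly independent. Their coefficient vectors are integral with 1-norm at most 3, so Cramer's rule gives $\beta_i\le3^K$. Thus every assignment satisfies $t\le3^K\sum_if_i^+$.

In either case, put $t_0=t$ and append the inequalities $t_i+t_i-t_{i-1}\le0$ for $1\le i\le2K$. Let $\tau=t_{2K}$, and let $V$ be the sum of the positive parts of all left-hand sides, old and new. We obtain two alternatives.

- If the input is feasible, some assignment has $V=0$ and $\tau>0$.
- If it is infeasible, every assignment has $\tau\le4^{-K}t+\sum_i(2t_i-t_{i-1})^+\le V$.

**Additions as trips.** We use points and planes with $q=2$ and $\mathit{start}\ne\mathit{end}$. Planes named $X$, $Y$ and $Z$ have colors $(0,1)$, $(1,2)$ and $(0,2)$, respectively. Write $f(X,Y,Z)=\omega(X)+\omega(Y)-\omega(Z)$. Every point $p$ paired with $X$, $Y$ and $Z$ satisfies

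$$
e(X,p)+e(Y,p)-e(Z,p)=-f(X,Y,Z).
$$

A *test for $f(X,Y,Z)$* consists of a fresh point $p$ and the trips $(X,p,1)$, $(Y,p,2)$, $(Z,p,0)$. A *test for $-f(X,Y,Z)$* uses $(X,p,0)$, $(Y,p,1)$, $(Z,p,2)$ instead. By Lemma 2, the cost of a test under $c^d$ exceeds $3h^d$ by at least the positive part of the tested expression. Equality holds if we choose the coordinates of $p$ so that $e(X,p)=e(Y,p)=0$.

Introduce planes $X_u,Y_u,Z_u$ for each variable $u$, and two further planes $X_*,Y_*$. A potential defines an assignment by $u=\omega(Z_u)-\omega(X_*)-\omega(Y_*)$. Under this assignment,

$$
u+v-w=-f(X_u,Y_*,Z_u)-f(X_*,Y_v,Z_v)+f(X_u,Y_v,Z_w).
$$

For each inequality $u+v-w\le0$, create tests for these three terms. For a reversed inequality, test their negations. Keep only the planes and moves that the tests use. Let $F=O(N)$ be the number of trips. Their total cost under $c^d$ is at least $Fh^d+V$.

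The tests for the last inequality $\tau+\tau-t_{2K-1}\le0$ use $\mathit{enter}(X_*,0)$, $\mathit{enter}(Y_*,1)$ and $\mathit{enter}(Z_\tau,2)$. In the count of all trips, replace one use of each by $\mathit{enter}(X_*,1)$, $\mathit{enter}(Y_*,2)$ and $\mathit{enter}(Z_\tau,0)$, respectively. This changes the total cost by $\omega(X_*)+\omega(Y_*)-\omega(Z_\tau)=-\tau$. Let $y$ be the resulting count divided by $F$. Properties 1 and 2 hold, and every potential satisfies

$$
F\big(c^d(y)-h^d\big)\ge V-\tau.
$$

**Correctness.** If the input is infeasible, the right-hand side is non-negative for all $d$. By Lemma 1, no column refutes $y$.

If it is feasible, take an assignment with $V=0$ and $\tau>0$. Give $X_u,Y_u,Z_u$ the offset $u$, give $X_*,Y_*$ the offset 0, and place each point so that equality holds in its test. All tested expressions are at most 0, so $F(c^d(y)-h^d)=-\tau<0$. Hence $\langle c^d,h^d\rangle$ refutes $y$.

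Finally, add $\beta$ times the number of steps from $I$ to each value of $d$. This adds $\beta$ to all costs and $3\beta$ to $h^d$. The entries of $y$ sum to 3, so the column still refutes $y$. We can choose $\beta$ to give $h^d$ any prescribed value. We can also choose it so large that $c^d\ge0$. In that case $h^d>c^d(y)\ge0$, and scaling gives $h=1$. ∎

The projection can also be made to depend on $N$ alone. We provide $O(N)$ points and $O(N)$ planes of each kind, include all $O(N^2)$ moves, and give unused operators count 0. The input then only affects the $O(N)$ non-zero entries of $y$. So even an algorithm that is specialized to this one abstraction in advance must decide all systems of size $N$.

## Future Work

Our bounds keep the number of variables in a pattern fixed and let their domains grow. The opposite case of many binary variables is also common in practice. Theorem 2 bounds the exponent by 3 there, but we do not know its exact value.

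The reduction for the pricing problem relies on exact arithmetic, as the violation of a refuted count can be exponentially small. It leaves room for fast methods that find only clearly violated constraints and call an LP solver for the rest. With non-negative costs, the window potentials of Theorem 3 are natural candidates for such a method. We have not evaluated them empirically.

## Conclusions

We determined, up to lower-order terms in the exponent, how many cost functions must be precomputed in the worst case for an $n$-state projection to at most $k$ variables, for fixed $k\ge2$. With non-negative costs and dead operators removed, a constant ratio $\rho$ takes $n^{(1/\rho+o(1))n}$ functions. With general costs, every finite ratio takes $n^{(1+o(1))n}$, the same exponent as for the full skeleton. Generating columns exactly on demand is as hard as LP feasibility. All of these limits already arise for projections to two variables.
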